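# Tensor Recovery from Local Measurements at the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In local tensor compressed sensing, each lateral slice of a tensor $\mathcal X^\star\in\mathbb R^{n_1\times n_2\times n_3}$ of tubal rank $r$ is observed through its own $m$ Gaussian measurements. For incoherence $\mu$ and condition number $\kappa$, Wu, Sun and Fan reach accuracy $\epsilon$ from $\mathcal O\big(\kappa^4\mu^2rn_3\log n_3\,(\kappa^4r(n_1+n_2)+n_1\log\frac1\epsilon)\big)$ measurements in total. We determine, for every tensor, the exact number $m^\star$ of measurements per slice at which it becomes locally identifiable. For any fixed $\delta>0$, we then give a polynomial-time algorithm that converges quadratically to $\mathcal X^\star$ from $(1+\delta)m^\star$ measurements per slice. No incoherence is assumed. We require that $r+\log n_3\ll n_1$, and that $m$ exceed a polylogarithm of the dimensions and of a conditioning parameter. For incoherent tensors, a total of $(1+\delta)rn_3(\kappa^2\mu^2n_1+n_2)$ measurements suffices. This bound is optimal, including its leading constant.

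## 1 Introduction

Tensor compressed sensing (TCS) usually assumes that each measurement involves the whole tensor. This fails when video frames arrive one at a time or the data are spread over a network. Wu, Sun and Fan (2024) introduced the following model for such situations.

**Definition 1 (Local TCS).** Let $x_i^\star\in\mathbb R^{n_1n_3}$ be the vectorized lateral slice $\mathcal X^\star(:,i,:)$. The observations are
$$y_i=A_ix_i^\star,\qquad A_i\in\mathbb R^{m\times n_1n_3},\quad i\in[n_2],$$
where the $A_i$ are known and have independent standard Gaussian entries.

They assume that $\mathcal X^\star$ has tubal rank $r\ll\min\{n_1,n_2,n_3\}$ and is incoherent:
$$\max_i\|x_i^\star\|\le\mu\sqrt{r/n_2}\,\|\mathrm{bcirc}(\mathcal X^\star)\|.\tag{1}$$
Their best guarantee, for Alt-ScalePGD-Min, gives accuracy $\epsilon$ when $m\gtrsim\max\{\log n_2,r\log n_3\}\log\frac1\epsilon$ and
$$mn_2\gtrsim\kappa^4\mu^2rn_3\log n_3\Big(\kappa^4r(n_1+n_2)+n_1\log\frac1\epsilon\Big).\tag{2}$$

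The tensor has at most $rn_3(n_1+n_2-r)$ degrees of freedom, far fewer than (2). Moreover, rescaling one slice can change $\mu$ and $\kappa$ drastically without affecting identifiability. This leads to the following question.

*Exactly how many local measurements does a given tensor need, and can an efficient algorithm succeed with that many?*

We make three contributions.

- We give a formula for the identifiability threshold $m^\star$ of every tensor (Theorem 1).
- We give a two-stage algorithm that succeeds with $(1+\delta)m^\star$ measurements per slice, once this number exceeds a polylogarithmic term (Theorems 2 and 3, Corollary 1). The sample size does not depend on $\epsilon$, and the algorithm need not know $r$, $\mu$ or $\kappa$.
- Under (1), we replace (2) by $mn_2\ge(1+\delta)rn_3(\kappa^2\mu^2n_1+n_2)$ and show that this is sharp (Corollary 2).

To our knowledge, the recovery guarantee is new even for matrices ($n_3=1$).

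## 2 Related Work

**Tensor Compressed Sensing.** With global Gaussian measurements, tensor nuclear norm minimization is order-optimal (Lu et al. 2018). For globally sensed matrices, Romanov and Gavish (2018) combined approximate message passing (AMP) with optimal singular value shrinkage and observed a phase transition close to the number of degrees of freedom. Their method is the closest precursor of our first stage. It rests on the link between denoising risk and sample complexity described by Donoho, Johnstone and Montanari (2013).

**CS from Local Measurements.** The closest results are those of Wu, Sun and Fan (2024) and, for matrices, Nayer and Vaswani (2023) and Vaswani (2024). They assume incoherence and use a number of samples that grows as $\epsilon\to0$. The convex estimator of Lee et al. (2023) handles noise, but its bound does not give exact recovery. The multi-task analysis of Ding, Du and Fang (2026) assumes that each $A_i$ is a near-isometry on the whole space, which excludes compression. For the related problem of matrix completion, recent nonconvex guarantees are optimal or nearly optimal in order under incoherence (Cai, Lu and You 2026; Hariri 2026).

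**Techniques.** We borrow the following ideas.

- Gaussian conditioning comes from the analysis of AMP (Bolthausen 2014; Bayati and Montanari 2011).
- Our shrinker modifies that of Gavish and Donoho (2017).
- Randomly shifted rounding was used to break dependence by Saks and Zhou (1999).
- Recovering a subset of the columns first appears in Kelner et al. (2023).
- Lowering weights to flatten leverage scores follows Cohen et al. (2015). Wang, Zhang and Zhang (2014) applied it to coherent matrix completion.
- A blockwise Gordon comparison appears in Akhtiamov et al. (2024).
- Our second stage is the standard Riemannian Gauss–Newton method (see Luo et al. 2024).

## 3 Preliminaries

### 3.1 Notations

Put $N=n_1n_3$ and $n=n_1n_2n_3$. For a tensor $\mathcal X$, let $x_i\in\mathbb R^N$ be its vectorized lateral slices. Let $X^{(k)}\in\mathbb C^{n_1\times n_2}$ be its frontal slices after the *unitary* Fourier transform along the tubes. We identify $\mathcal X$ with
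$$X=\mathrm{diag}(X^{(1)},\dots,X^{(n_3)}),$$
which has the same Frobenius norm. Ranks and singular values refer to $X$. The singular values are those of $\mathrm{bcirc}(\mathcal X)$ divided by $\sqrt{n_3}$, and the t-SVD computes them (Kilmer and Martin 2011).

All matrix operations below act blockwise and commute with complex conjugation, so they return real tensors. We write $X_S$ for the subtensor with lateral slices in $S\subseteq[n_2]$, and $\mathcal A(X)=(A_ix_i)_i$. Constants $C_\delta,c_\delta>0$ depend only on $\delta$, and $C$ is absolute. Running times refer to exact arithmetic with exact SVDs.

### 3.2 Multi-rank, Tangent Space and Thresholds

Fix $X^\star\ne0$. Its *multi-rank* is the list $r_k=\operatorname{rank}X^{\star(k)}$. Put $r=\max_kr_k$ and $R=\sum_kr_k\le rn_3$. Its nonzero singular values are $\sigma_1\ge\dots\ge\sigma_R$, and $\kappa=\sigma_1/\sigma_R$.

The tensors of a given multi-rank form a smooth manifold. If $P_U,P_V$ project onto the column and row spaces of $X$, the tangent space at $X$ is
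$$T(X)=\{H:(I-P_U)H(I-P_V)=0\}.$$

**Definition 2 (Identifiability threshold).** Let $d_k(S)=r_k-\operatorname{rank}X^{\star(k)}_{S^c}$, and set
$$D(S)=|S|R+\sum_k(n_1-r_k)d_k(S),\qquad m^\star=\max_{S\ne\emptyset}\frac{D(S)}{|S|}.$$

**Definition 3 (Threshold at resolution $\theta$).** For $0<\theta\le1/\kappa$, let $d_\theta(S)$ be $R$ minus the number of singular values of $X^\star_{S^c}$ that are at least $\theta\sigma_1$. Set
$$\Lambda_\theta=\max_{S\neq\emptyset}\frac{d_\theta(S)}{|S|},\qquad m_\theta=R+n_1\Lambda_\theta .$$
Let $\theta^\star\sigma_1$ be the smallest nonzero singular value among all subtensors $X^\star_S$.

The quantity $m_\theta$ is nondecreasing in $\theta$. For $\theta\le\theta^\star$ we have $d_\theta(S)=\sum_kd_k(S)$, so if $r<n_1$,
$$m^\star\le m_\theta\le m^\star/(1-r/n_1).\tag{3}$$

## 4 Algorithms and Theoretical Results

We begin with a limit that applies to every method.

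**Theorem 1.** If $m<m^\star$, then almost surely every neighborhood of $X^\star$ contains infinitely many tensors with the same multi-rank and the same measurements. If $m\ge m^\star$, then almost surely $X^\star$ is isolated among such tensors.

For the algorithm, fix $\delta\in(0,1]$ and $\theta\in(0,1/\kappa]$, and put $L=\log(2n_2)\log(n/\theta)$.

**Assumption 1.** $r+\log n_3\le c_\delta n_1$.

**Assumption 2.** $m\ge\max\{(1+\delta)m_\theta,\ C_\delta L^2\}$.

Here $c_\delta$ is sufficiently small and $C_\delta$ is sufficiently large. We also take $m<N$, since otherwise each slice is found by solving a linear system. The parameters are
$$\gamma=\frac{\delta}{100},\qquad \nu=\frac{\gamma^2}{10},\qquad \zeta=\frac\theta n,\qquad \tau_p=(1+\gamma)^{-p},$$
$$J=\Big\lceil\frac{\log(2n_2)}\gamma\Big\rceil,\qquad \Delta=\Big\lceil\frac{20\log(1/\zeta)}{\log(1+\gamma)}\Big\rceil,\qquad K=2J\Delta,\qquad K_j=K-j\Delta .$$
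Thus $\tau_\Delta\le\zeta^{20}$ and $J\log n\le K=\mathcal O_\delta(L)$.

### 4.1 Stage I: Initialization by Denoising and Promotion

Each slice has a level $p_i$ and a proxy $z_{i,p_i}$, which behaves like $x_i^\star$ plus white noise of standard deviation $\tau_{p_i}$. We denoise the proxies jointly. When the resulting estimate of a slice is accurate enough, its measurements yield a proxy at the next level.

**Batches.** The rows of each $A_i$ are divided into a *main block* of $m_0=\lceil(1-\gamma)m\rceil$ rows and a *reserve*. A *batch* $B$ consists of unused reserve rows, divided by the square root of their number. A small batch has $\lceil C\nu^{-2}\log n\rceil$ rows and a large batch has $\lceil C\nu^{-2}K\rceil$. For any known $x$, the vector $B(x-x_i^\star)$ can be computed from the data. The algorithm reports failure if a reserve runs out.

We first use one small batch per slice to estimate $\|X^\star\|_F$, and rescale the data so that
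$$\tfrac12\le\|X^\star\|_F\le1.\tag{4}$$
Then $\sigma_R\ge\theta\sigma_1\ge\theta/(2\sqrt n)\ge2\zeta$.

**The denoiser.** For $b>0$, let
$$\eta_b(y)=\Big(\sqrt{(y^2-2b)_+}-\gamma\sqrt b\Big)_+,$$
and let $\eta_b$ act on a matrix through its singular values. For a block-diagonal orthogonal projector $\Pi$ and a tensor $Y$ with $s$ lateral slices, define
$$\mathcal D_\Pi(Y)^{(k)}=\Pi^{(k)}Y^{(k)}+\eta_{b_k}\big((I-\Pi^{(k)})Y^{(k)}\big),\qquad b_k=n_1-\operatorname{rank}\Pi^{(k)}+s .$$

> **Algorithm 1.** Draw $g_{i,0}\sim\mathcal N(0,I_N)$ and $u\sim\mathrm{Unif}[0,1]$. Set $S=[n_2]$, $p_i=0$, $\bar x_i=0$ and $z_{i,0}=g_{i,0}$. For rounds $j=1,\dots,J$, as long as $S\ne\emptyset$:
>
> 1. Round the entries of $(\bar x_i)_{i\notin S}$ to the nearest point of $\zeta^4\tau_{K_j}(u+\mathbb Z)$. Let $\Pi$ project onto the left singular vectors of this tensor whose singular values exceed $\zeta$. If $S=[n_2]$, take $\Pi=0$.
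> 2. While fewer than $\gamma|S|$ slices of $S$ have $p_i\ge K_j$, make the following *pass*.
>    - Put $q_i=\min\{p_i,K_j\}$ and $Y=(z_{i,q_i}/\tau_{q_i})_{i\in S}$.
>    - Let $x_i$ be $\tau_{q_i}$ times slice $i$ of $\mathcal D_\Pi(Y)$.
>    - For each $i\in S$ with $p_i<K_j$, take a small batch $B$. If $\|B(x_i-x_i^\star)\|\le(1-\gamma)\sqrt{m_0}\,\tau_{p_i+1}$, call Promote$(i,x_i)$.
> 3. Remove from $S$ all slices with $p_i\ge K_j$.
>
> Output $\bar X=(\bar x_i)_i$.
>
> **Promote$(i,x)$.**
>
> 1. Let $(A,y)$ be what remains of the main block of slice $i$ and its observations. Put $\rho=Ax-y$. If $\rho\ne0$, store the pair $(x,A^\top\rho/\|\rho\|)$ and replace $(A,y)$ by $(O^\top A,O^\top y)$, where $O$ is an orthonormal basis of $\rho^\perp$.
> 2. Let $(x^l,a_l)_{l\le s}$ be the pairs stored for slice $i$. Take a large batch $B$. Apply Gram–Schmidt to $B(x^1-x_i^\star),\dots,B(x^s-x_i^\star)$ to obtain a matrix $Q$, and put $\hat c=Q^\top B(x-x_i^\star)$.
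> 3. Increase $p_i$ by one, set $\bar x_i=x$, and set
> $$z_{i,p_i}=x-m_0^{-1/2}\sum_l\hat c_la_l+\big(\tau_{p_i}^2-\|\hat c\|^2/m_0\big)_+^{1/2}g_{i,0}.$$

A promotion uses the entire main block but consumes at most one row of it.

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-3n^{-11}$, (4) holds, Algorithm 1 ends after at most $JK/\gamma$ passes, and
$$\|\bar X-X^\star\|_F\le\zeta^{19J}\|X^\star\|_F.\tag{5}$$

Each pass requires one t-SVD, and each promotion costs $\mathcal O(mN)$ using a Householder reflection. Up to a polynomial in $L$, Stage I therefore costs $\mathcal O_\delta(mn+n\min\{n_1,n_2\})$. The term $mn$ is the size of the input.

### 4.2 Stage II: Local Search

Let $\mathcal H$ set to zero all singular values that are at most $\zeta$. Starting from $X_0=\mathcal H(\bar X)$ and reusing all the measurements, iterate
$$X_{t+1}=\mathcal H\Big(\arg\min_{X\in T(X_t)}\sum_i\|A_ix_i-y_i\|^2\Big).$$
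Each step solves a least squares problem in at most $R(n_1+n_2)$ unknowns.

**Theorem 3.** Under Assumptions 1 and 2, there is an event of probability at least $1-n^{-11}$ on which (4) and (5) imply
$$\|X_t-X^\star\|_F\le2^{-2^t}\|X^\star\|_F\qquad\text{for all }t\ge0.\tag{6}$$

Accuracy $\epsilon$ thus takes $\mathcal O(\log\log\frac1\epsilon)$ iterations of Stage II. Combining the stages gives our main result.

**Corollary 1.** Under Assumption 1, suppose that
$$m\ge(1+\delta)\,m^\star\qquad\text{and}\qquad m\ge C_\delta\log^2(2n_2)\log^2(n/\theta^\star).$$
Then a polynomial-time algorithm, given only the data and $\delta$, achieves (6) with probability at least $1-n^{-10}$.

**Corollary 2.** Under Assumption 1 and (1), the same conclusion holds if
$$mn_2\ge(1+\delta)\,rn_3(\kappa^2\mu^2n_1+n_2)\qquad\text{and}\qquad m\ge C_\delta\log^2(2n_2)\log^2(n\kappa).$$
Conversely, let $\mu,\kappa\ge1$ and $r\ge2$, and suppose that $n_2/r$ and $n_2/(\kappa^2\mu^2r)$ are integers. Then some tensor of tubal rank $r$ and condition number $\kappa$ satisfies (1) and has
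$$m^\star n_2\ge rn_3\big(\kappa^2\mu^2(n_1-r)+n_2\big).$$

Compared with (2), the dependence on $r$ is linear, $\kappa^8$ becomes $\kappa^2$, and $\epsilon$ disappears. Since $m^\star\ge R$, the polylogarithmic conditions hold automatically for large $n$ if, for example, $R\ge n^{0.01}$ and $1/\theta^\star$ (respectively $\kappa$) is polynomial in $n$.

## 5 Conclusion

For local TCS at small relative rank, efficient recovery is possible arbitrarily close to the identifiability threshold of the individual tensor. This also determines the correct dependence of the sample size on $\kappa$, which Wu, Sun and Fan raised as a direction for improvement.

The results have limits. We do not reach $m^\star$ when it is smaller than $C_\delta L^2$, or when $r$ is comparable to $n_1$. Noise is not treated. The constants are large, a Gauss–Newton step costs more than a gradient step, and we report no experiments.

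# Supplementary Materials

Section A discusses the results. Sections B–D prove Theorems 1–3, and Section E proves the corollaries. Section F states the known results that we use.

## A Discussion of the Results

### A.1 Comparison with Related Works

The table omits the logarithmic lower bounds on $m$ that each result also requires.

| Method | Incoherence needed | Total measurements $mn_2$ |
|---|---|---|
| AltGDmin (Vaswani 2024), $n_3=1$ | yes | $\mathcal O(\kappa^4\mu^2r(n_1+n_2)(\kappa^4r+\log\frac1\epsilon))$ |
| Alt-ScalePGD-Min (Wu, Sun and Fan 2024) | yes | as in (2) |
| Corollary 2 | yes | $(1+\delta)rn_3(\kappa^2\mu^2n_1+n_2)$ |
| Corollary 1 | no | $(1+\delta)m^\star n_2$ |
| Lower bound (Theorem 1) | no | $m^\star n_2$ |

### A.2 Intuition for the Threshold

The number $D(S)$ counts the degrees of freedom that remain when all slices outside $S$ are known. Only the $m|S|$ measurements of the slices in $S$ can determine them.

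Suppose that every Fourier slice has rank $r$ and that any $r$ of its columns are independent. Then $d_k(S)=(r-|S^c|)_+$, and $m^\star n_2=rn_3(n_1+n_2-r)$. Multiplying one lateral slice by a large number leaves $m^\star$ unchanged, although it makes (2) vacuous.

## B Proof of Theorem 1

Let $T_S$ consist of the elements of $T(X^\star)$ that vanish outside $S$. In frequency $k$, a tangent vector has two orthogonal parts. The first has arbitrary columns in the column space of $X^{\star(k)}$. The second has columns in the orthogonal complement and rows in the row space. Row-space vectors that vanish outside $S$ form a space of dimension $d_k(S)$. Frequency $k$ therefore contributes $|S|r_k+(n_1-r_k)d_k(S)$. A conjugate pair of frequencies contributes twice its complex dimension, so $\dim_{\mathbb R}T_S=D(S)$.

Let $\mathcal M_S$ be the set of tensors that have the multi-rank of $X^\star$ and agree with it outside $S$. In frequency $k$, let $W$ be the span of the columns outside $S$, which has dimension $r_k-d_k$. The columns in $S$ have arbitrary components in $W$, and their components in $W^\perp$ form a matrix of rank exactly $d_k$. Hence $\mathcal M_S$ is a smooth manifold of dimension
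$$\sum_k\big[|S|(r_k-d_k)+d_k(n_1-r_k+|S|)\big]=D(S).$$
Its tangent space at $X^\star$ lies in $T_S$, so it equals $T_S$.

For $i\in S$, let $F_i$ be the space of functionals $H\mapsto\langle a,h_i\rangle$ on $T_S$. For $S'\subseteq S$, the common kernel of the $F_i$ with $i\in S\setminus S'$ is $T_{S'}$, so their sum has dimension $D(S)-D(S')$. Apply Lemma 6 to $m$ copies of each $F_i$. Almost surely,
$$\operatorname{rank}(\mathcal A|_{T_S})=\min_{S'\subseteq S}\{D(S)-D(S')+m|S'|\}.$$

If $m<m^\star$, choose $S$ to maximize $D(S)-m|S|$. The maximum is positive, and the rank above equals $m|S|$. The measurements of the slices in $S$ thus define a submersion on $\mathcal M_S$ at $X^\star$. Its level set is locally a manifold of dimension $D(S)-m|S|\ge1$.

If $m\ge m^\star$, take $S=[n_2]$. The rank is $D(S)$, so $\mathcal A$ is an immersion at $X^\star$ and is locally injective. ∎

## C Proof of Theorem 2

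We need three lemmas. The first bounds the risk of the shrinker with a sharp constant. The second describes the proxies. The third makes the risk bound uniform over all choices the algorithm can make.

Assumption 1 allows us to take $n$ larger than any constant depending on $\delta$. Since $(1+x)^{-1/2}\le1-0.29x$ on $[0,1]$, Assumption 2 gives
$$\sqrt{m_\theta}\le(1-29\gamma)\sqrt m.\tag{7}$$

**Lemma 1.** There is $c=c(\gamma)>0$ with the following property. Let $Z$ be a real or complex $a\times s$ matrix of rank $d$, put $b=a+s$, and assume $\max\{d,1\}\le cb$. Let $G$ be a standard Gaussian matrix of the same size over the same field. Then
$$\mathbb E\|\eta_b(Z+G)-Z\|_F^2\le(1+\gamma)db+e^{-cb}.$$

*Proof.* Write $\eta=\eta_b$ and $\eta_0(y)=\sqrt{(y^2-2b)_+}$. Where $\eta>0$, its derivative is $y/\eta_0\le2/\gamma$. Thus $\eta$ is $(2/\gamma)$-Lipschitz. It vanishes for $y^2\le(2+\gamma^2)b$.

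Let $y_1\ge y_2\ge\cdots$ be the singular values of $Y=Z+G$, and put $\eta_l=\eta(y_l)$. With $\mathrm{dv}$ as in Lemma 8, the risk equals
$$\mathbb E\Big[\sum_l(y_l-\eta_l)^2+2\,\mathrm{dv}\Big]-as .$$

Let $U$ be an orthonormal basis of the column space of $Z$, and let $P$ project onto the $d$-dimensional row space of $U^*Y$. Then $Y(I-P)=(I-UU^*)G(I-P)$, and $P$ is independent of $(I-UU^*)G$. By the Eckart–Young theorem,
$$\mathbb E\sum_{l>d}y_l^2\le\mathbb E\|Y(I-P)\|_F^2=(a-d)(s-d).$$
The risk is therefore at most $\mathbb EW-d(b-d)$, where
$$W=\sum_{l\le d}(y_l-\eta_l)^2+2\,\mathrm{dv}.$$

We always have $W\le Cb^2/\gamma$. Since $\sqrt a+\sqrt s\le\sqrt{2b}$, Lemma 7(a) shows that the event $\mathcal E=\{\|G\|^2\le(2+\gamma^2/2)b\}$ fails with probability at most $e^{-c'b}$, where $c'=c'(\gamma)$.

On $\mathcal E$, Weyl's inequality $y_{d+l}\le\sigma_l(G)$ shows that $\eta$ vanishes near $y_l$ for every $l>d$. Separate the terms of $\mathrm{dv}$ whose indices are all at most $d$, and use Weyl's inequality again for the others. This gives
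$$\mathrm{dv}\le\frac{2d^2}\gamma+\sum_{l\le d,\ \eta_l>0}\eta_lh(y_l),\qquad h(y)=\frac{|a-s|}y+\sum_l\frac{2y}{y^2-\sigma_l(G)^2}.$$

Put $t=y^2/b$. Along any sequence with $b\to\infty$ and $a/b\to\phi$, Lemma 9 gives, in probability,
$$\frac{yh(y)}b\to t-\sqrt{(t-1)^2-4\phi(1-\phi)}\ \le\ t-\sqrt{t^2-2t}=\frac{y(y-\eta_0(y))}b .$$
On $\mathcal E$, the left side is bounded and Lipschitz as a function of $1/t\in[0,1/(2+\gamma^2)]$, with constants depending only on $\gamma$. The convergence is therefore uniform in $t$. Passing to subsequences shows that
$$\xi=\mathbf 1_{\mathcal E}\sup_{y^2\ge(2+\gamma^2)b}\frac yb\big(h(y)-y+\eta_0(y)\big)_+$$
satisfies $\mathbb E\xi\to0$ as $b\to\infty$, uniformly in $a$ and $s$.

For every $y\ge0$,
$$(y-\eta)^2+2\eta(y-\eta_0)=y^2-\eta_0^2+(\eta_0-\eta)^2\le(2+\gamma^2)b .$$
Using $\eta\le y$, we obtain $W\le db(2+\gamma^2+2\xi)+4d^2/\gamma$ on $\mathcal E$. The risk is thus at most
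$$db\big(1+\gamma^2+2\mathbb E\xi+(1+4/\gamma)d/b\big)+Cb^2\gamma^{-1}e^{-c'b}.$$
Since $d/b\le c$ and $b\ge1/c$, a sufficiently small $c$ gives the claim. ∎

**Lemma 2.** Algorithm 1 can be realized, without changing the law of its run, on a space carrying independent standard Gaussian matrices $G_i=[g_{i,0},\dots,g_{i,K}]\in\mathbb R^{N\times(K+1)}$. These are independent of $u$ and of the normalization. With probability at least $1-n^{-11}$, (4) holds and, throughout the run:

(a) every test statistic $\|B(x_i-x_i^\star)\|$ lies in $(1\pm\nu)\|x_i-x_i^\star\|$;

(b) $\|\bar x_i-x_i^\star\|\le\sqrt m\,\tau_{p_i}$;

(c) every proxy has the form $z_{i,p}=x_i^\star+\tau_p(G_iv+\beta)$, with $\|v\|=1$ and $\|\beta\|\le4\nu\sqrt m$.

*Proof.* For a slice with stored pairs $(x^l,a_l)_{l\le s}$, let $E_s=[e_1,\dots,e_s]$ be the Gram–Schmidt basis of the vectors $x^l-x_i^\star$. Let the *history* consist of everything computed so far, except the quantities $A,y,\rho,O$ internal to step 1 of Promote.

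We claim that, given the history, the remaining main blocks are independent, and each has independent $\mathcal N(0,I-E_sE_s^\top)$ rows. This holds at the start.

Consider a call with error $h=x-x_i^\star$, which the history determines. If $h\in\operatorname{ran}E_s$, then $\rho=0$ and the block is unchanged. Otherwise $h$ defines $e_{s+1}$, and we can write
$$A=\xi e_{s+1}^\top+A'.$$
Here $\xi$ is standard Gaussian, and $A'$ is independent of $\xi$ with $\mathcal N(0,I-E_{s+1}E_{s+1}^\top)$ rows. Since $\rho/\|\rho\|=\xi/\|\xi\|$,
$$a_{s+1}=\|\xi\|e_{s+1}+A'^\top\xi/\|\xi\|,\qquad O^\top A=O^\top A'.$$
Given $\xi$, the objects $A'^\top\xi/\|\xi\|$ and $O^\top A'$ are independent Gaussians whose laws do not depend on $\xi$. This proves the claim.

It follows that the law of the history is unchanged if we draw independent variables $\chi_{i,l}$ and $g_{i,l}$ in advance and let step 1 return
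$$a_l=\chi_{i,l}e_l+(I-E_lE_l^\top)g_{i,l}.$$
Here $\chi_{i,l}$ has the chi distribution with $m_0-l+1$ degrees of freedom. The matrix $E_l$ is determined before $g_{i,l}$ is used, so $E_l^\top g_{i,l}$ is conditionally $\mathcal N(0,I_l)$.

In step 2, write $h=E_sc$, and let $m_1$ be the size of the batch. Gram–Schmidt gives the same $Q$ when applied to $BE_s$. Thus $BE_s=Q\hat R$ with $\hat R$ upper triangular, and $\hat c=\hat Rc$. The batch is fresh, so Lemma 7(c) applies to $\sqrt{m_1}BE_s$. In particular, the strictly upper triangular part of $\hat R$ maps $c$ to a vector of independent centered Gaussians with variances at most $\|c\|^2/m_1$.

By Gaussian concentration, each of the following has conditional failure probability at most $n^{-13}$:

- a small batch preserves the norm of its input within a factor $1\pm\nu$;
- $\|\hat c-c\|\le\nu\|c\|$;
- $|\chi_{i,l}/\sqrt{m_0}-1|\le\nu$;
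- $\|E_l^\top g_{i,l}\|\le C\sqrt K$.

There are at most $4mn_2\le4n$ such events. Assume that all of them hold. This gives (4) and (a).

A promotion to level $p$ then has $\|h\|\le\frac{1-\gamma}{1-\nu}\sqrt{m_0}\,\tau_p$. This proves (b) and shows that $\|\hat c\|\le\sqrt{m_0}\,\tau_p$. Hence
$$v=\tau_p^{-1}\Big(\big(\tau_p^2-\|\hat c\|^2/m_0\big)^{1/2},\ -\hat c/\sqrt{m_0},\ 0,\dots,0\Big)$$
is a unit vector. Substituting the formula for $a_l$ gives the form in (c), with
$$\tau_p\beta=\sum_l\Big(c_l-\frac{\chi_{i,l}\hat c_l}{\sqrt{m_0}}\Big)e_l+\frac1{\sqrt{m_0}}\sum_l\hat c_lE_lE_l^\top g_{i,l}.$$
The first term has norm at most $\nu\|c\|+\nu\|\hat c\|$. The second has norm at most $CK\|\hat c\|/\sqrt{m_0}\le\nu\|\hat c\|$, by Assumption 2. Therefore $\tau_p\|\beta\|\le4\nu\|h\|\le4\nu\sqrt m\,\tau_p$.

At level $0$, (b) follows from (4), and (c) holds with $\beta=-x_i^\star$. ∎

Condition now on $u$ and on a normalization satisfying (4). Let $\Pi_{j,S}$ be the projector that step 1 of round $j$ would compute from the *true* slices outside $S$. It does not depend on the $G_i$.

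**Lemma 3.** With probability at least $1-n^{-11}$, the following holds simultaneously for all $j\le J$, nonempty $S$, levels $0\le q_i\le K_j$, unit vectors $v_i$, and vectors $\beta_i$ with $\|\beta_i\|\le4\nu\sqrt m$. If $Z=(x_i^\star/\tau_{q_i})_{i\in S}$ and $Y=Z+(G_iv_i+\beta_i)_{i\in S}$, then
$$\|\mathcal D_{\Pi_{j,S}}(Y)-Z\|_F\le(1-25\gamma)\sqrt{m|S|}.$$

*Proof.* Fix $j$, $S$ and the levels. Write $s=|S|$, $\Pi=\Pi_{j,S}$ and $\hat r_k=\operatorname{rank}\Pi^{(k)}$. The rounded tensor differs from $X^\star_{S^c}$ by at most $e=\sqrt n\,\zeta^4\tau_{K_j}\le\zeta/2$ in Frobenius norm. Since $\theta\sigma_1\ge2\zeta$, Weyl's inequality gives
$$\hat r_k\le r_k,\qquad\sum_k(r_k-\hat r_k)\le d_\theta(S)\le\Lambda_\theta s.\tag{8}$$

Let $P_U$ project onto the column space of $X^\star$. The retained singular values exceed $\zeta$, so $\|(I-P_U)\Pi\|\le e/\zeta\le1/2$. The space $W=P_U\operatorname{ran}\Pi$ therefore has dimension $\hat r_k$ in frequency $k$. For $x\in\operatorname{ran}\Pi$,
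$$\|(I-\Pi)P_Ux\|\le\|(I-P_U)x\|\le2(e/\zeta)\|P_Ux\|.$$
Set $Z'=Z-(I-\Pi)P_WZ$. Since $\|Z\|_F\le1/\tau_{K_j}$, we get $\|Z-Z'\|_F\le2\sqrt n\,\zeta^3\le1$. Also, $(I-\Pi)Z'=(I-\Pi)(I-P_W)Z$ has rank at most $r_k-\hat r_k$ in frequency $k$.

For fixed unit vectors $v_i$, the tensor $G=(G_iv_i)_{i\in S}$ is standard Gaussian. Its Fourier slices are standard Gaussian matrices, real at self-conjugate frequencies and complex otherwise. Apply Lemma 1 on the range of each $I-\Pi^{(k)}$. Since $b_k\ge n_1/2$, Assumption 1 supplies the hypothesis of that lemma and makes its exponential terms sum to at most $1$. By (8),
$$\mathbb E\|\mathcal D_\Pi(Z'+G)-Z'\|_F^2\le s\sum_k\hat r_k+(1+\gamma)(n_1+s)\sum_k(r_k-\hat r_k)+1\le(1+\gamma)sm_\theta+1 .$$

The map $\mathcal D_\Pi$ is $(2/\gamma)$-Lipschitz by Lemma 8. Using (7) and Lemma 7(b), we obtain
$$\|\mathcal D_\Pi(Z+G)-Z\|_F\le(1-27\gamma)\sqrt{ms}+2+2/\gamma,\tag{9}$$
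except with probability $\exp(-\gamma^4ms/8)$.

Let each $v_i$ range over a $(1/n)$-net of the sphere. For a given $s$, the number of choices of $j$, $S$, levels and net points is at most
$$J\big(n_2(K+1)(3n)^{K+1}\big)^s\le e^{CKs\log n}.$$
By Assumption 2 and a union bound, with probability at least $1-n^{-11}$, (9) holds for all these choices and $\max_i\|G_i\|\le n$.

Passing from the nets to all unit vectors adds at most $2\sqrt s/\gamma$ to (9). The vectors $\beta_i$ add at most $(8\nu/\gamma)\sqrt{ms}\le\gamma\sqrt{ms}$. Finally, $2+2/\gamma+2\sqrt s/\gamma\le\gamma\sqrt{ms}$. ∎

We can now prove Theorem 2.

*Proof of Theorem 2.* In round $j$, every slice outside $S$ has level at least $K_{j-1}$. By Lemma 2(b), its entries have error at most $\sqrt n\,\zeta^{20}\tau_{K_j}$. This is $\sqrt n\,\zeta^{16}$ times the mesh of the grid.

The probability over $u$ that some entry of $X^\star$ is this close to a cell boundary in some round is at most $2Jn^{3/2}\zeta^{16}\le n^{-11}$. Outside this event, the estimates and the true slices round to the same values, so the algorithm uses exactly $\Pi_{j,S}$. Assume this, together with the conclusions of Lemmas 2 and 3. The total failure probability is at most $3n^{-11}$.

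Every pass then satisfies
$$\sum_{i\in S}\|x_i-x_i^\star\|^2/\tau_{q_i}^2\le(1-25\gamma)^2m|S|.$$
By Markov's inequality, at least $2\gamma|S|$ slices have $\|x_i-x_i^\star\|\le(1-3\gamma)\sqrt m\,\tau_{q_i}$. Fewer than $\gamma|S|$ of these have reached level $K_j$. The others pass the test by Lemma 2(a), because
$$(1+\nu)(1-3\gamma)\le(1-\gamma)^{3/2}/(1+\gamma).$$
Each pass thus makes at least $\gamma|S|$ promotions. A round permits at most $K|S|$ promotions, so it has at most $K/\gamma$ passes.

Each slice therefore uses at most $1+JK/\gamma$ small batches and $K$ large batches. These contain $\mathcal O_\delta(K^2)$ rows, so by Assumption 2 no reserve runs out.

Each round removes at least a fraction $\gamma$ of $S$. Since $n_2(1-\gamma)^J<1$, all slices are eventually removed, each at level at least $K_J=J\Delta$. By Lemma 2(b) and (4),
$$\|\bar X-X^\star\|_F\le\sqrt{mn_2}\,\zeta^{20J}\le\zeta^{19J}\|X^\star\|_F.\qquad∎$$

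## D Proof of Theorem 3

The main task is to bound $\mathcal A$ from below on $T(X^\star)$. We first rescale the slices so that none has excessive leverage. The weights are used only in the analysis.

Let $P_i=X^\star_{\{i\}}(X^\star_{\{i\}})^*/\sigma_1^2$, viewed as an operator on the $R$-dimensional column space of $X^\star$. For positive weights $w$, put
$$M=\sum_iw_iP_i,\qquad\ell_i(w)=w_i\operatorname{tr}(M^{-1}P_i).$$
Thus $\ell_i(w)$ is the leverage score of slice $i$ in the tensor $X^\star_w=(\sqrt{w_i}\,x_i^\star)_i$, summed over all frequencies.

**Lemma 4.** There are weights $w_i\in[\zeta^{4J},1]$ such that $\ell_i(w)\le(1+\gamma)^3\Lambda_\theta$ for all $i$.

*Proof.* Write $\Lambda=\Lambda_\theta$, and note that $\Lambda\ge R/n_2$. Start with all weights equal to $1$. Whenever some $\ell_i$ exceeds $(1+\gamma)^3\Lambda$, divide $w_i$ by $1+\gamma$. This lowers $\ell_i$ by at most that factor and lowers no other score. Hence, at all times, $w_i<1$ implies $\ell_i>(1+\gamma)^2\Lambda$.

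Let $f(a)=\#\{i:w_i\le a\}$, and take $a<1$ with $f(a)\ge1$. The operator $\sum_{w_i\le a}w_iP_i$ is bounded above by both $M$ and $aI$. Taking the trace in an eigenbasis of $M$, with eigenvalues $\lambda_l$, gives
$$\sum_{w_i\le a}\ell_i\le\sum_l\min\{1,a/\lambda_l\}.$$

Put $B=n_2/(\gamma\theta^2)\le\zeta^{-2}$. We have $M\succeq aB\sum_{w_i>aB}P_i$. By Definition 3, all but at most $\Lambda f(aB)$ of the $\lambda_l$ are at least $aB\theta^2=an_2/\gamma$. Therefore
$$(1+\gamma)^2\Lambda f(a)\le\Lambda f(aB)+\gamma R/n_2\le(1+\gamma)\Lambda f(aB),$$
which gives $f(aB)\ge(1+\gamma)f(a)$.

If a weight ever fell below $B^{-2J}$, iterating this inequality would give $n_2\ge(1+\gamma)^{2J}\ge2n_2$. The weights thus stay at least $\zeta^{4J}$, and the process terminates. ∎

**Lemma 5.** Put $\lambda=\zeta^{2J+1}$. With probability at least $1-n^{-11}$, we have $\|\mathcal A\|\le n$ and $\|\mathcal A(H)\|\ge\lambda\|H\|_F$ for all $H\in T(X^\star)$.

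*Proof.* The upper bound follows from Lemma 7(a).

Take $w$ from Lemma 4 and let $T_w=T(X_w^\star)$. With the projectors of $X_w^\star$, we have $P_{T_w}G=P_UG+(I-P_U)GP_V$. For a standard Gaussian tensor $G$ with slices $g_i$, (7) therefore gives
$$\mathbb E\|(P_{T_w}G)_i\|^2\le R+n_1\ell_i(w)\le(1+\gamma)^3m_\theta\le(1-27\gamma)^2m .$$

Let $H$ range over the elements of $T_w$ with $\sum_i\|h_i\|=1$, and let $v=(v_i)$ range over lists of unit vectors in $\mathbb R^m$. With independent standard Gaussians $\omega_i\in\mathbb R$ and $\xi_i\in\mathbb R^m$, define
$$\Phi_{H,v}=\sum_i\big(v_i^\top A_ih_i+\omega_i\|h_i\|\big),\qquad\Psi_{H,v}=\sum_i\big(\|h_i\|\,\xi_i^\top v_i+g_i^\top h_i\big).$$
Their covariances satisfy
$$\mathbb E\Phi_{H,v}\Phi_{H',v'}-\mathbb E\Psi_{H,v}\Psi_{H',v'}=\sum_i(1-v_i^\top v_i')\big(\|h_i\|\|h_i'\|-h_i^\top h_i'\big)\ge0,$$
with equality when $H=H'$. So Lemma 10 applies.

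Since $\langle G,H\rangle=\langle P_{T_w}G,H\rangle$, Lemma 7(b) gives
$$\min_H\max_v\Psi_{H,v}\ge\min_i\|\xi_i\|-\max_i\|(P_{T_w}G)_i\|\ge25\gamma\sqrt m,$$
except with probability $2n_2e^{-\gamma^2m/C}$. The same bound therefore holds for $\Phi$. Also $\max_i\omega_i\le\gamma\sqrt m$, except with probability $n_2e^{-\gamma^2m/2}$. By Assumption 2 these probabilities are small enough, and
$$\sum_i\|A_ih_i\|\ge\sum_i\|h_i\|\qquad\text{for all }H\in T_w.$$

If $H\in T(X^\star)$, then $(\sqrt{w_i}\,h_i)_i\in T_w$. Hence $\sqrt{n_2}\,\|\mathcal A(H)\|\ge\zeta^{2J}\|H\|_F$, which proves the claim. ∎

*Proof of Theorem 3.* Work on the event of Lemma 5, which does not depend on the scale of $X^\star$. Put $\Gamma=4n/(\lambda\zeta)\le\zeta^{-2J-4}$.

Recall that $\sigma_R\ge2\zeta$. If $\|X'-X^\star\|_F<\zeta$, then $\mathcal H(X')$ is a nearest tensor to $X'$ with the multi-rank of $X^\star$. In that case
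$$\|\mathcal H(X')-X^\star\|_F\le2\|X'-X^\star\|_F.\tag{10}$$
Write $e_t=\|X_t-X^\star\|_F$. By (5) and (10), $X_0$ has the correct multi-rank and $\Gamma e_0\le1/2$.

Suppose that the same is true of $X_t$, and let $P_U,P_V$ be its projectors. With $X^{\star+}$ denoting the pseudoinverse,
$$(I-P_U)X^\star(I-P_V)=(I-P_U)(X^\star-X_t)X^{\star+}(X^\star-X_t)(I-P_V).$$
The distance from $X^\star$ to $T(X_t)$ is therefore at most $e_t^2/(2\zeta)$.

Similarly, $(I-P_U)X^\star X^{\star+}=(I-P_U)(X^\star-X_t)X^{\star+}$. Since the ranks agree, $P_U$ is within $e_t/(2\zeta)$ of the column projector of $X^\star$. The same holds for $P_V$, so the two tangent projectors differ by at most $e_t/\zeta$. For every unit $H\in T(X_t)$, it follows that
$$\|\mathcal A(H)\|\ge\lambda(1-e_t/\zeta)-ne_t/\zeta\ge\lambda/2.$$

The least squares solution $X'$ thus satisfies
$$\|X'-X^\star\|_F\le\Big(1+\frac{2n}\lambda\Big)\frac{e_t^2}{2\zeta}\le\frac{\Gamma e_t^2}2<\zeta .$$
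By (10), $X_{t+1}$ has the correct multi-rank and $\Gamma e_{t+1}\le(\Gamma e_t)^2$. Induction gives $e_t\le2^{-2^t}/\Gamma$, which implies (6). ∎

## E Proofs of the Corollaries

Run both stages with $\delta/2$ in place of $\delta$, and with the smallest $\theta$ for which $C_{\delta/2}L^2\le m$. This choice needs no knowledge of $X^\star$, and $L\le\sqrt m$ keeps the running time polynomial. Since $m_\theta$ is nondecreasing, it suffices to find some $\theta\le1/\kappa$ for which Assumption 2 holds with $\delta/2$. The failure probability is then at most $4n^{-11}\le n^{-10}$.

*Proof of Corollary 1.* Take $\theta=\theta^\star$, and use (3) together with $r/n_1\le c_\delta$. ∎

*Proof of Corollary 2.* By (1), the unweighted leverage scores satisfy
$$\ell_i\le\|x_i^\star\|^2/\sigma_R^2\le\kappa^2\mu^2rn_3/n_2=:\ell.$$
Let $X^\star=U\Sigma V^*$ be a compact SVD, and let $V_S$ contain the rows of $V$ that belong to slices in $S$. Then $\operatorname{tr}(V_S^*V_S)\le\ell|S|$. So at most $\ell|S|/(1-\gamma)$ eigenvalues of $V_{S^c}^*V_{S^c}=I-V_S^*V_S$ are smaller than $\gamma$. For $\theta=\sqrt\gamma/\kappa$, this gives
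$$m_\theta\le rn_3+n_1\ell/(1-\gamma),$$
which proves the first claim.

For the converse, put $s=n_2/(\kappa^2\mu^2r)$. Let $\mathcal X^\star$ vanish outside its first frontal slice. Let that slice have $r$ nonzero rows with disjoint supports, each constant on its support. Give $r-1$ of them norm $1$ and support size $n_2/r$. Give the last one norm $1/\kappa$ and a support $S$ of size $s$.

This tensor has tubal rank $r$ and condition number $\kappa$, and it satisfies (1). Moreover $d_k(S)=1$ for every $k$. Hence $m^\star\ge rn_3+(n_1-r)n_3/s$, as claimed. ∎

## F Technical Lemmas

A standard Gaussian matrix has independent real or circular complex Gaussian entries of variance one.

**Lemma 6** (Rado 1942). Let $F_1,\dots,F_M$ be subspaces of a finite-dimensional real vector space. The largest rank of a list $(f_l)$ with $f_l\in F_l$ is
$$\min_{I\subseteq[M]}\Big\{\dim\sum_{l\in I}F_l+M-|I|\Big\}.$$
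Almost every list attains this rank, because a suitable minor is a nonzero polynomial.

**Lemma 7** (Aubrun and Szarek 2017, Chapters 5–6; Muirhead 1982, Chapter 3). Let $G$ be an $a\times s$ standard Gaussian matrix, and let $t>0$.

(a) $\Pr(\|G\|>\sqrt a+\sqrt s+t)\le e^{-t^2/2}$.

(b) If $f$ is $\Omega$-Lipschitz in the Frobenius norm, then $\Pr(f(G)>\mathbb Ef(G)+t)\le e^{-t^2/(2\Omega^2)}$.

(c) If $G$ is real and $a\ge s$, its triangular Gram–Schmidt factor has independent entries. The $l$-th diagonal entry is chi with $a-l+1$ degrees of freedom, and the entries above the diagonal are standard Gaussian.

**Lemma 8.** Let $\eta$ be nondecreasing, piecewise $C^1$ and $\Omega$-Lipschitz, with $\eta(0)=0$. Then $Y\mapsto\eta(Y)$ is $\Omega$-Lipschitz in the Frobenius norm.

Moreover, let $Y=Z+G$, where $Z$ is fixed and $G$ is an $a\times s$ standard Gaussian matrix. Let $y_l$ be the singular values of $Y$, and put $\eta_l=\eta(y_l)$. Then $\mathbb E\operatorname{Re}\langle\eta(Y),G\rangle=\mathbb E\,\mathrm{dv}$, where
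$$\mathrm{dv}=\sum_l\alpha_l+|a-s|\sum_l\frac{\eta_l}{y_l}+2\sum_{l<l'}\frac{y_l\eta_l-y_{l'}\eta_{l'}}{y_l^2-y_{l'}^2}.$$
Here $\alpha_l=\eta'(y_l)$ in the real case and $\alpha_l=\frac12(\eta'(y_l)+\eta_l/y_l)$ in the complex case. Each $\alpha_l$ and each displayed fraction lies in $[0,\Omega]$.

*Proof.* Extend $\eta$ to an odd function. For Hermitian matrices $M,M'$ with eigenpairs $(\lambda_l,u_l)$ and $(\lambda'_l,u'_l)$,
$$\|\eta(M)-\eta(M')\|_F^2=\sum_{l,l'}|\eta(\lambda_l)-\eta(\lambda'_{l'})|^2\,|u_l^*u'_{l'}|^2\le\Omega^2\|M-M'\|_F^2.$$
Applying this to Hermitian dilations proves the first claim. The identity is Stein's lemma combined with the real and complex divergence formulas of Candès, Sing-Long and Trzasko (2013). The last fraction is the average of $\frac{\eta_l-\eta_{l'}}{y_l-y_{l'}}$ and $\frac{\eta_l+\eta_{l'}}{y_l+y_{l'}}$, which gives the stated range. ∎

**Lemma 9** (Marchenko and Pastur 1967, combined with Lemma 7(a)). Let $G$ be an $a\times s$ standard Gaussian matrix, with $b=a+s\to\infty$ and $a/b\to\phi\in[0,1]$. For fixed $t>2$, in probability,
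$$\frac{|a-s|}b+\frac2b\sum_{l\le\min\{a,s\}}\frac t{t-\sigma_l(G)^2/b}\ \to\ t-\sqrt{(t-1)^2-4\phi(1-\phi)}.$$
For $\phi\in\{0,1\}$ this is immediate, since the sum has $o(b)$ bounded terms.

**Lemma 10** (Gordon 1985). Let $\Phi_{H,v}$ and $\Psi_{H,v}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that
$$\mathbb E\Phi_{H,v}\Phi_{H',v'}\ge\mathbb E\Psi_{H,v}\Psi_{H',v'}$$
for all indices, with equality whenever $H=H'$. Then, for every $t$,
$$\Pr\big(\min_H\max_v\Phi_{H,v}\ge t\big)\ge\Pr\big(\min_H\max_v\Psi_{H,v}\ge t\big).$$
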